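\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ys}{\bm{y}^\star}

\title{Counting Misses Proves Sharpening for Power Self-Distillation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A language model can be sharpened by fine-tuning it on samples from its own power distribution.
\citet{tomihari2026} proved a finite-sample guarantee for this procedure.
However, their proof imports a density-estimation theorem in Hellinger distance and then converts that distance into a statement about the most likely completions.
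We give a self-contained proof that needs neither step.
For each candidate student that violates the guarantee, we count the training completions that miss the most likely set on prompts where the candidate fails and the teacher succeeds.
The count is binomial, and one application of the Cauchy--Schwarz inequality shows that maximum likelihood is unlikely to select the candidate.
This gives the full guarantee under the original assumptions.
The same inequality also gives their finite-sample bound on true reward, with the same constant.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Self-improvement in language models can be understood as \emph{sharpening}: training moves probability toward the completions that the base model already ranks highest~\citep{huang2025}.
The power distribution has this effect but is expensive to sample~\citep{karan2025}.
\citet{tomihari2026} therefore proposed \emph{power self-distillation}, which fits a student to stored power samples by maximum likelihood.
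Their main guarantee for this method, their Proposition~3, states that the student is sharpened on almost as many prompts as the teacher.
With $n$ samples, $M$ candidate students, tolerance $\delta$, and confidence $1-\rho$, the fraction of prompts lost is $O(\log(M/\rho)/(\delta n))$.

However, the existing proof is indirect.
It first establishes that the student's entire distribution is close to the teacher's, although the conclusion concerns the mass of only one set per prompt.
It is natural to ask whether one can work with that set from the start.

In this note, we show that one can.
A candidate that violates the guarantee misses the most likely completions at least twice as often as the teacher on a sizable set of prompts.
The number of such misses in the dataset is binomial under both policies, and the proof compares its two generating functions.

We make two contributions, and Table~\ref{tab:comparison} compares the steps of the old and new arguments.
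\begin{itemize}
\item We prove the sharpening guarantee at full strength by one chain of elementary inequalities and a union bound (Proposition~\ref{prop:sharpening}). The proof uses no auxiliary lemma, divergence, or quoted concentration inequality.
\item We recover the finite-sample transfer of true reward by changing one random variable in that chain (Proposition~\ref{prop:reward}). This removes the only other use of the Hellinger theorem in \citet{tomihari2026}.
\end{itemize}

\section{Related work}
\label{sec:related}

\noindent\textbf{Sharpening by distillation.}
\citet{huang2025} defined sharpening and proved a guarantee for distilling a Best-of-$N$ teacher (their Theorem~4.1).
\citet{tomihari2026} used the same method for the power teacher.
These are the closest earlier proofs.
\citet{baghaei2026} subsequently developed an on-policy method for distilling the power distribution.
We study the offline method, and we keep from the earlier proofs the idea of setting aside prompts on which the teacher itself is not sharp.

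\medskip
\noindent\textbf{Maximum likelihood over a finite class.}
Both earlier proofs quote a Hellinger bound for maximum likelihood~\citep{wong1995,geer2000,zhang2006}.
For finite classes, that bound has a short standard proof, which applies Markov's inequality to the square root of the likelihood ratio; see, e.g., \citet{foster2023}.
This standard proof, followed by the conversion in \citet{tomihari2026}, is the simplest earlier proof of the sharpening guarantee that we know, and we take it as our baseline.

\medskip
\noindent\textbf{Testing with exponential weights.}
Our ingredients are classical.
Eliminating bad candidates by a union bound is the Occam argument~\citep{blumer1987}, analyzing estimation through tests goes back to \citet{lecam1973}, and exponential weights on counts go back at least to \citet{chernoff1952}.
The product $\E_p[W]\,\E_q[W^{-1}]$ used below is also known: its infimum over positive $W$ is the squared Hellinger affinity~\citep{alberti1983}, and \citet[Lemma~2.1]{foster2022} use a version of this fact in learning theory.
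Our basic inequality is thus a relaxation of the Bhattacharyya bound on testing error~\citep{kailath1967}, and we do not claim it as new.
Our observation is that it can be checked directly, and that one explicit choice of $W$ already proves the whole sharpening bound.

\section{Preliminaries}
\label{sec:prelim}

\noindent\textbf{Notation.}
Prompts $x\in\mathcal X$ have distribution $\mu$, and completions lie in a finite set $\mathcal Y$, such as the token sequences of a fixed length.
A policy $q$ assigns to each prompt a distribution $q(\cdot\mid x)$ on $\mathcal Y$.
Policies and rewards are measurable in $x$, and logarithms are natural.
We write $\PP_q$ and $\E_q$ for probability and expectation over a dataset $D=\{(x_i,y_i)\}_{i=1}^n$ of independent pairs with $x_i\sim\mu$ and $y_i\sim q(\cdot\mid x_i)$.
Thus, for $g\ge0$,
\begin{equation}
\label{eq:expectation}
\E_q[g]=\E_{x_1,\dots,x_n\sim\mu}\sum_{y_1,\dots,y_n\in\mathcal Y}L_q(D)\,g(D),
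\qquad
L_q(D):=\prod_{i=1}^n q(y_i\mid x_i).
\end{equation}

\noindent\textbf{Sharpening.}
Fix a base policy $\pi$.
Its most likely completions, which maximize the self-reward $\log\pi(y\mid x)$, form the set
\[
\ys(x):=\argmax_{y\in\mathcal Y}\pi(y\mid x).
\]
Following \citet{huang2025}, we call $q$ \emph{$(\epsilon,\delta)$-sharpened} if $q(\ys(x)\mid x)\ge1-\delta$ outside a set of prompts of measure at most $\epsilon$.

\medskip
\noindent\textbf{Power self-distillation.}
The teacher and the student are defined as follows.

\begin{definition}[Power teacher and distilled student]
For $\alpha>1$, the power teacher is
\[
\pi_\alpha(y\mid x):=\frac{\pi(y\mid x)^\alpha}{\sum_{y'\in\mathcal Y}\pi(y'\mid x)^\alpha}.
\]
Given a policy class $\Pi_\alpha$ and a dataset $D\sim\PP_{\pi_\alpha}$, a distilled student is any maximum likelihood estimate (MLE) $\widehat\pi\in\argmax_{q\in\Pi_\alpha}L_q(D)$.
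\end{definition}

\section{From counting misses to distillation guarantees}
\label{sec:main}

In this section, we bound the probability that a fixed bad candidate fits the data at least as well as the teacher.
Section~\ref{sec:sharpening} treats candidates that are not sharp enough, and Section~\ref{sec:reward} treats candidates whose true reward is too low.

\subsection{Sharpening from a binomial count}
\label{sec:sharpening}

The following is Proposition~3 of \citet{tomihari2026}, with explicit constants.

\begin{proposition}[Sharpening of the distilled student]
\label{prop:sharpening}
Let $\alpha>1$ and $\rho,\delta\in(0,1)$.
Assume that $\Pi_\alpha$ contains $\pi_\alpha$ and has at most $M$ elements, where $M<\infty$ does not depend on $\alpha$.
With probability at least $1-\rho$ over $D\sim\PP_{\pi_\alpha}$, every MLE $\widehat\pi$ satisfies
\begin{equation}
\label{eq:sharpening}
\PP_{x\sim\mu}\bigl[\widehat\pi(\ys(x)\mid x)\le1-\delta\bigr]
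\le
\frac{24\log(M/\rho)}{\delta n}
+\PP_{x\sim\mu}\bigl[\pi_\alpha(\ys(x)\mid x)\le1-\tfrac\delta2\bigr].
\end{equation}
Moreover, this upper bound tends to $0$ as $n,\alpha\to\infty$.
\end{proposition}

Hence the student is $(\epsilon,\delta)$-sharpened with probability at least $1-\rho$ once $n$ and $\alpha$ are large.
Appendix~\ref{app:sharpening} contains the complete proof.

The idea is to give a dataset with $K$ misses the weight $W=(3/2)^K$.
If the candidate $q$ is selected, the dataset is at least as likely under $q$ as under the teacher.
By Cauchy--Schwarz, the squared probability of this event is at most $\E_{\pi_\alpha}[W]\,\E_q[W^{-1}]$.
A miss raises $W$ by a half and lowers $W^{-1}$ by a third.
Misses are at least twice as frequent under $q$, and $2\cdot\frac13>\frac12$, so the product decays exponentially in $n$.

\medskip
\noindent\textbf{Comparison to \citet{tomihari2026}.}
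Table~\ref{tab:comparison} lists the steps of both arguments, with the quoted Hellinger theorem replaced by its standard proof.
The earlier argument estimates a distance and must then relate that distance to the mass of $\ys(x)$.
Our count is defined by $\ys(x)$, so the second stage disappears.
We also never divide by a likelihood, so differing supports need no attention.

\begin{table}[t]
\centering
\small
\caption{Steps in the proof of Eq.~\eqref{eq:sharpening}. Both arguments also set aside the teacher's failures and use independence, $1+t\le e^t$, and a union bound.}
\label{tab:comparison}
\medskip
\begin{tabular}{@{}p{0.24\linewidth}p{0.40\linewidth}p{0.28\linewidth}@{}}
\toprule
Step & Hellinger argument & Counting argument\\
\midrule
Bound the selection probability & Markov's inequality for $\sqrt{L_q/L_{\pi_\alpha}}$ & Cauchy--Schwarz with $(3/2)^K$\\
\addlinespace
Evaluate one sample & Identity between Hellinger affinity and distance & Mean of a two-valued variable\\
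\addlinespace
Return to $\ys(x)$ & Reverse triangle inequality or data processing, then a pointwise lower bound & Not needed\\
\addlinespace
Return to a fraction of prompts & Markov's inequality over $x$ & Not needed\\
\bottomrule
\end{tabular}
\end{table}

\medskip
\noindent\textbf{Implication.}
The form of $\pi_\alpha$ enters only in the limit $\alpha\to\infty$.
The proof of Eq.~\eqref{eq:sharpening} applies unchanged to any teacher in the class, including the Best-of-$N$ teacher of \citet{huang2025}.

\subsection{True reward from the same inequality}
\label{sec:reward}

Let $r^\star:\mathcal X\times\mathcal Y\to[r_{\min},r_{\max}]$ be a true reward, such as correctness.
Write $\Delta_r:=r_{\max}-r_{\min}$ and $\mathcal R(q):=\E_{x\sim\mu,\,y\sim q(\cdot\mid x)}[r^\star(x,y)]$.
Weighting each sample according to its reward gives the next bound.

\begin{proposition}[True reward of the distilled student]
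\label{prop:reward}
Let $\rho\in(0,1)$, and let $\Pi_\alpha$ be a finite class containing $\pi_\alpha$.
With probability at least $1-\rho$ over $D\sim\PP_{\pi_\alpha}$, every MLE $\widehat\pi$ satisfies
\begin{equation}
\label{eq:reward}
\mathcal R(\widehat\pi)\ge\mathcal R(\pi_\alpha)-\Delta_r\sqrt{\frac{2\log(|\Pi_\alpha|/\rho)}{n}}.
\end{equation}
\end{proposition}

We prove this in Appendix~\ref{app:reward}.
Subtracting $\mathcal R(\pi)$ from both sides gives Corollary~3 of \citet{tomihari2026}, whose gain $\Gamma_\alpha$ equals $\mathcal R(\pi_\alpha)-\mathcal R(\pi)$.

\section{Conclusion}
\label{sec:conclusion}

We proved the sharpening guarantee for power self-distillation from a binomial count, the Cauchy--Schwarz inequality, and a union bound.
A different weight in the same inequality gives the finite-sample guarantee on true reward.
Neither proof needs to estimate a distance between the student and the teacher.

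\medskip
\noindent\textbf{Limitations.}
The guarantees are those of \citet{tomihari2026}, and our contribution is their proof.
We retain the assumptions of a finite class containing the teacher, exact teacher samples, and exact likelihood maximization.
As in the original statements, $\delta$ and $r^\star$ are fixed before the data are drawn.
A Hellinger bound remains useful when many such quantities must be controlled at once.

\appendix

\section{Proofs}

Throughout the appendix, $p:=\pi_\alpha$ denotes the teacher.

\subsection{Proof of Proposition~\ref{prop:sharpening}}
\label{app:sharpening}

\begin{proof}
Fix a policy $q\in\Pi_\alpha$ that violates Eq.~\eqref{eq:sharpening} when put in place of $\widehat\pi$. This condition does not involve $D$. It implies that the set
\[
E:=\bigl\{x:\ q(\ys(x)\mid x)\le1-\delta,\ \ p(\ys(x)\mid x)>1-\tfrac\delta2\bigr\}
\]
satisfies $m:=\delta\mu(E)>24\log(M/\rho)/n$.
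Call a pair $(x,y)$ a \emph{miss} if $x\in E$ and $y\notin\ys(x)$.
Each pair in $D$ is a miss with probability at most $m/2$ under $\PP_p$, and at least $m$ under $\PP_q$.

Let $K$ be the number of misses in $D$, let $W:=(3/2)^K$, and let $A:=\{L_p\le L_q\}$. Then
\begin{align}
\PP_p(A)^2
&\le\E_p[W]\,\E_p[W^{-1}\mathbf 1_A]
\le\E_p[W]\,\E_q[W^{-1}]
\label{eq:key}\\
&\le\Bigl(1+\frac m4\Bigr)^n\Bigl(1-\frac m3\Bigr)^n
\le e^{-nm/12}
\le(\rho/M)^2.
\label{eq:count}
\end{align}
The first inequality is Cauchy--Schwarz.
The second follows from Eq.~\eqref{eq:expectation}, since $L_p\le L_q$ on $A$.
The third holds because each pair independently contributes a factor $1+\frac12\mathbf 1_{\mathrm{miss}}$ to $W$ and a factor $1-\frac13\mathbf 1_{\mathrm{miss}}$ to $W^{-1}$.
The last two use $1+t\le e^t$ and the lower bound on $m$.

Since $p\in\Pi_\alpha$, the policy $q$ can be an MLE only on $A$, which has probability at most $\rho/M$.
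A union bound over the at most $M$ violating policies proves Eq.~\eqref{eq:sharpening}.

For the limit, observe that for every $x$ and every $y\notin\ys(x)$,
\[
\pi_\alpha(y\mid x)\le\Bigl(\frac{\pi(y\mid x)}{\max_{y'}\pi(y'\mid x)}\Bigr)^{\alpha}\longrightarrow0
\qquad(\alpha\to\infty).
\]
As $\mathcal Y$ is finite, $\pi_\alpha(\ys(x)\mid x)\to1$ for every $x$, and hence in $\mu$-probability.
So the second term of the bound, which does not depend on $n$, tends to $0$ as $\alpha\to\infty$.
The first term does not depend on $\alpha$ and tends to $0$ as $n\to\infty$.
\end{proof}

\paragraph{The constant.}
The original statement leaves its constant unspecified, and its proof gives $2/(1-1/\sqrt2)^2\approx23.3$ in place of $24$.
We chose the base $3/2$ for easy arithmetic.
With $W=(\sqrt2)^K$, the rate $\frac13-\frac14=\frac1{12}$ in Eq.~\eqref{eq:count} becomes
$(1-1/\sqrt2)-(\sqrt2-1)/2=(1-1/\sqrt2)^2$,
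so the same proof gives exactly that constant.

\subsection{Proof of Proposition~\ref{prop:reward}}
\label{app:reward}

\begin{proof}
Let $\eta:=\sqrt{2\log(|\Pi_\alpha|/\rho)/n}$.
The claim is trivial if $\eta\ge1$ or $\Delta_r=0$, so assume otherwise.
Rescale the reward to $u:=(2r^\star-r_{\max}-r_{\min})/\Delta_r\in[-1,1]$, and write $u_q:=\E_q[u(x_1,y_1)]$.
Fix $q\in\Pi_\alpha$ that violates Eq.~\eqref{eq:reward}, which means that $u_p-u_q>2\eta$.

Eq.~\eqref{eq:key}, with $A=\{L_p\le L_q\}$, holds for any $W$ bounded between two positive constants.
Take $W:=\prod_{i=1}^n(1-\eta u(x_i,y_i))$.
Since
\[
\frac1{1-\eta u}=\frac{1+\eta u}{1-\eta^2u^2}\le\frac{1+\eta u}{1-\eta^2},
\]
independence gives
\[
\PP_p(A)^2
\le\left(\frac{(1-\eta u_p)(1+\eta u_q)}{1-\eta^2}\right)^n
\le(1-\eta^2)^n
\le e^{-n\eta^2}
=\bigl(\rho/|\Pi_\alpha|\bigr)^2.
\]
For the second inequality, the two factors in the numerator are positive and have sum less than $2(1-\eta^2)$, so their product is at most $(1-\eta^2)^2$.
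Again $q$ can be an MLE only on $A$, and a union bound over the violating policies completes the proof.
\end{proof}

\end{document}
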